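# The Bellman equation for power utility without an optimal strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider power utility maximization, with or without intermediate consumption, in a general semimartingale model with measurable portfolio constraints containing the origin. We assume that the value is finite. The constraints need not be closed or convex, and neither an optimal strategy nor absence of arbitrage is required. We prove that the opportunity process $L$ satisfies the Bellman equation on $\{L_->0\}$ outside a predictable set given by a pathwise integral test. The test is sharp: among problems with $L_->0$, and outside a nowhere dense set of utility weights, the equation holds if and only if this set is evanescent. We also characterize geometrically the constant constraint sets for which the equation holds in every model with finite value and $L_->0$. For positive exponents, $L_->0$ is automatic.

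## 1. Introduction

Expected utility from consumption and terminal wealth is a standard criterion for portfolio choice. For a power utility $U_t(x)=D_tx^p/p$ with a random weight $D$, the value process is the product of a power of the current wealth and a process $L$, the opportunity process. Dynamic programming suggests that the drift $A^L$ of $L$ obeys the Bellman equation
$$
-p^{-1}\,dA^L=U^*(L_-)\,d\mu+\sup_y g(y)\,dA. \tag{1.1}
$$
The first term on the right accounts for consumption. In the second, $y$ ranges over the feasible portfolios and $g$ is built from the characteristics of $L$ and of the returns.

Nutz [13, Theorem 3.2] proved (1.1) for general semimartingales. He assumed that the value is finite, that an optimal strategy exists, and that the constraints are predictable and closed and satisfy a boundary condition. We keep only the finiteness of the value and the measurability of the constraints. The equation can then be false, even in an arbitrage-free market with one asset and two feasible positions (Example 3.3).

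There are three main theorems. The first *locates the failure*. Equation (1.1) always holds with an additional increasing process $K$ on the right-hand side, and $K$ is carried by a predictable set $\Sigma$ (Theorem 3.1). This set consists of the zeros of $L_-$, which occur only for $p<0$, and of the times that fail an integral test. If an optimal strategy exists, then $K=0$, so the theorem contains [13, Theorem 3.2].

The second shows that *the test is sharp*. After an arbitrarily small change of $D$ that leaves $\Sigma$ unchanged, $K$ charges any given nonevanescent predictable subset of $\Sigma\cap\{L_->0\}$ (Theorem 4.1). Consequently, among weights with finite value and $L_->0$, and outside a nowhere dense set of them, (1.1) is equivalent to the evanescence of $\Sigma$. In general the test involves $L$. For continuous prices and $L_->0$, it involves only $p$, the returns and the constraints.

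The third theorem *characterizes the constraint sets* $C\subseteq\mathbb R^d$ for which (1.1) holds in every model with finite value and $L_->0$. Far from the origin, the gaps of $C$ along rays must be uniformly bounded on a logarithmic scale (Theorem 5.1). Bounded sets, star-shaped sets and $\mathbb Z$ have this property, while $\mathbb Z^2$ does not.

The derivations of (1.1) known to us involve an optimal strategy. It may be supplied by convex duality, as in Kramkov and Schachermayer [9], or constructed together with a solution of the equation. The second route admits nonconvex constraints in models with additional structure; see Hu, Imkeller and Müller [6], Cheridito and Hu [3] and Nutz [14]. An early version of the equation for continuous prices is due to Mania and Tevzadze [11].

The closest result without an optimizer is that of Delbaen, Hu and Bao [4]. They study changes of drift in a Brownian filtration under a deterministic convex penalty. Their value process solves a backward equation up to an increasing process, which vanishes for all bounded terminal values exactly when the penalty grows at least quadratically. Our first two theorems give a criterion of this kind that is local in time and allows general filtrations, jumps and random constraints. For related phenomena, see Drapeau et al. [5] on minimal supersolutions and Larsen, Soner and Žitković [10] on jumps of the value function at maturity.

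Section 2 sets up the problem and introduces the local quantities. Section 3 derives the Bellman equation outside $\Sigma$. Section 4 proves sharpness and specializes to continuous prices. Section 5 treats constant constraints. The Appendix supplies a measurable selection.

## 2. Preliminaries

We follow Jacod and Shiryaev [7] for stochastic calculus and write $\bullet$ for integration. For an increasing process $A$, $L(A)$ denotes the predictable processes that are a.s. $A$-integrable on $[0,T]$. Increasing processes are càdlàg and start at zero. The drift of a special semimartingale is the predictable finite variation part of its canonical decomposition.

### 2.1. The optimization problem

Fix $T\in(0,\infty)$, a filtered probability space with the usual conditions and trivial $\mathcal F_0$, and an $\mathbb R^d$-valued semimartingale $R$ of returns with $R_0=0$. Let $\mu$ be Lebesgue measure on $[0,T]$ if there is intermediate consumption, and let $\mu=0$ otherwise. Put $\mu^\circ=\mu+\delta_T$. The constraints are sets $\mathscr C_t(\omega)\subseteq\mathbb R^d$ containing the origin.

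A *portfolio* is a predictable, $R$-integrable, $\mathscr C$-valued process $\pi$ with $\pi^\top\Delta R>-1$. A *strategy* $\theta=(\pi,\kappa)$ consists of a portfolio and an optional propensity to consume $\kappa\ge0$ with $\int_0^T\kappa_t\,dt<\infty$ and $\kappa_T=1$. Its wealth process, for unit initial capital, is
$$
X(\theta)=S(\pi)e^{-\kappa\bullet\mu},\qquad S(\pi):=\mathcal E(\pi\bullet R). \tag{2.1}
$$
The set $\mathcal A$ of strategies is stable under *pasting*: at a stopping time $\sigma$, one may switch to a strategy chosen $\mathcal F_\sigma$-measurably from a countable family.

Fix $p\in(-\infty,0)\cup(0,1)$. A *weight* is a càdlàg adapted process $D>0$ with $E\int_0^TD_t\,\mu^\circ(dt)<\infty$. We set
$$
U_t(x)=p^{-1}D_tx^p,\qquad U_t^*(y)=\sup_{x>0}\{U_t(x)-xy\}=\tfrac{1-p}{p}D_t^{1/(1-p)}y^{p/(p-1)}.
$$
The expected utility of $\theta$ is $E\int_0^TU_t(\kappa_tX_t)\,\mu^\circ(dt)$, and $\mathcal A^{fE}$ is the set of strategies for which it is finite. This set contains $\theta^0:=(0,1)$, and $e^{-|p|T}\le X(\theta^0)^p\le e^{|p|T}$.

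The following assumptions stand throughout the paper.

**Assumptions 2.1.** The graph of $\mathscr C$ belongs to $\mathcal P\otimes\mathcal B(\mathbb R^d)$, where $\mathcal P$ is the predictable $\sigma$-field. The supremum of the expected utilities is finite.

### 2.2. Opportunity process

For a stopping time $\sigma\le T$, let
$$
G_\sigma(\theta)=E\Big[\int_{[\sigma,T]}D_s(\kappa_sX_s/X_\sigma)^p\,\mu^\circ(ds)\,\Big|\,\mathcal F_\sigma\Big]\in[0,\infty].
$$
We use the following facts from [12, Propositions 3.1 and 3.4, Lemma 3.5, Remark 3.7], which require only a finite value. There is a special semimartingale $L\ge0$ such that
$$
p^{-1}L_t=\operatorname*{ess\,sup}_{\theta\in\mathcal A}\,p^{-1}G_t(\theta),\qquad 0\le t\le T. \tag{2.2}
$$
If $p>0$, then $L,L_->0$. Put
$$
V(\theta)=LX^p+\int_0^\cdot D_s(\kappa_sX_s)^p\,\mu(ds).
$$
For $\theta\in\mathcal A^{fE}$, the process $p^{-1}V(\theta)$ is a supermartingale, and it is a martingale exactly when $\theta$ is optimal.

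In particular, $E[V_\sigma(\theta)]$ and $E[L_\sigma]$ are bounded over all stopping times $\sigma$. Note also that, when $V_\sigma(\theta)$ is finite,
$$
E[V_T(\theta)\mid\mathcal F_\sigma]=V_\sigma(\theta)+X_\sigma^p\big(G_\sigma(\theta)-L_\sigma\big). \tag{2.3}
$$

**Lemma 2.2.** *Let $\sigma\le T$ be a stopping time, let $\theta\in\mathcal A$ satisfy $E[V_\sigma(\theta)]<\infty$, and let $\eta>0$. There is $\theta'\in\mathcal A^{fE}$, equal to $\theta$ on $[0,\sigma]$, such that $X_\sigma^p|G_\sigma(\theta')-L_\sigma|\le\eta$. In particular, $p^{-1}V(\theta)$ stopped at $\sigma$ is a supermartingale.*

*Proof.* By pasting and (2.3), it suffices to find strategies $\theta^n$ with $G_\sigma(\theta^n)\to L_\sigma$ in probability.

Take stopping times $\sigma_n\downarrow\sigma$ with finitely many values. By (2.2) and pasting, there is $\theta^n$, equal to $\theta^0$ on $[0,\sigma_n]$, with $|G_{\sigma_n}(\theta^n)-L_{\sigma_n}|\le1/n$. Backward supermartingale convergence gives $V_{\sigma_n}(\theta^0)\to V_\sigma(\theta^0)$ in $L^1$. Hence (2.3) at $\sigma_n$ shows that $E[V_T(\theta^n)\mid\mathcal F_\sigma]\to V_\sigma(\theta^0)$ in $L^1$. Now apply (2.3) at $\sigma$. ∎

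### 2.3. Semimartingale characteristics

Let $h$ be a cut-off function on $\mathbb R^d$. We use the differential characteristics of $(R,L)$ relative to $(x,x')\mapsto(h(x),x')$ and to a predictable increasing process $A$ with $dt\ll dA$. The drift coefficients are $b$ and $a^L$, so that $A^L=a^L\bullet A$. The diffusion matrix has blocks $c$, $c^{RL}$ and $c^L$. The jump measure $\mu^{R,L}$ has compensator $F_t(dx,dx')\,dA_t$. Since $L$ is special and nonnegative,
$$
\int(|x|^2+|x'|^2)\wedge(1+|x'|)\,dF\in L(A),\qquad w:=L_-+x'\ge0\quad F\text{-a.e.} \tag{2.4}
$$
We choose versions such that, at every $(\omega,t)$, the integral is finite and $w\ge0$ $F$-a.e.

An $R$-integrable process $\pi$ satisfies $\pi^\top\Delta R>-1$ if and only if it lies $P\otimes A$-a.e. in the convex set
$$
\mathscr C^{0,*}=\{y:F\{y^\top x\le-1\}=0\};
$$
see [13, Lemma 2.5].

### 2.4. Local utility and Hellinger rate

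For $q\in\{p,p/2\}$ and $y\in\mathscr C^{0,*}$, set $\phi_q(z)=((1+z)^q-1)/q$ and
$$
g^q(y)=L_-y^\top b+y^\top c^{RL}+\tfrac{q-1}{2}L_-y^\top cy+\int\{w\,\phi_q(y^\top x)-L_-y^\top h(x)\}\,dF. \tag{2.5}
$$
We write $\phi=\phi_p$ and $g=g^p$. This $g$ is the function that appears in [13]. We also need
$$
H(y)=\tfrac{p^2}{8}L_-y^\top cy+\tfrac12\int w\,\{(1+y^\top x)^{p/2}-1\}^2\,dF. \tag{2.6}
$$
It is modeled on the Hellinger process of [7, Chapter IV], the classical tool for deciding whether a density process tends to zero.

**Lemma 2.3.** *(i) The function $qg^q$ is well defined with values in $(-\infty,\infty]$, and $\frac p2g=\frac p2g^{p/2}+H$. For each $r>0$ there is a nonnegative $e_r\in L(A)$ such that*
$$
0\le H(y)\le\tfrac p2g(y)+e_r,\qquad y\in\mathscr C^{0,*},\ |y|\le r.
$$

*(ii) There is $\varepsilon_0=\varepsilon_0(p)>0$ such that, whenever $g(y)$ is finite and $0<\lambda\le1/2$,*
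$$
g(y)+\varepsilon_0H(y)\le\frac{g(\lambda y)}{\lambda},\qquad
\varepsilon_0\Big(L_-y^\top cy+\int w\,(\phi^2\wedge|\phi|)(y^\top x)\,dF\Big)\le H(y).
$$

*Proof.* (i) Let $|y|\le r$. If $|x|$ is below a threshold depending on $r$ and $h$, Taylor's formula bounds the modulus of the integrand in (2.5) by a multiple of $L_-|x|^2+|x||x'|$. For the other $x$, the integrand multiplied by $q$ is bounded below by a multiple of $-(L_-+|x'|)$, because $q\phi_q\ge-1$. By (2.4), $qg^q(y)$ is well defined and is at least $-e_r$ for some $e_r\in L(A)$ independent of $y$. The identity follows by comparing the integrands, and it yields the bound on $H$.

(ii) Let $\psi(z)=2\phi(z/2)-\phi(z)$. By concavity of $\phi$,
$$
g(\lambda y)/\lambda-g(y)\ge\tfrac{1-p}{4}L_-y^\top cy+\int w\,\psi(y^\top x)\,dF.
$$
The functions $\psi$, $\phi^2\wedge|\phi|$ and $\{(1+z)^{p/2}-1\}^2$ are continuous and strictly positive on $(-1,\infty)\setminus\{0\}$. Each has exact order $z^2$ at the origin, and exact order $1+(1+z)^p$ as $z\downarrow-1$ and as $z\uparrow\infty$. Their ratios are therefore bounded, which gives both inequalities. ∎

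## 3. The Bellman equation

Let $\mathscr D=\mathscr C\cap\mathscr C^{0,*}\cap\{g>-\infty\}$, and define
$$
\bar g=\sup_{y\in\mathscr D}g(y),\qquad \Gamma_\varepsilon=\sup_{y\in\mathscr D}\{g(y)+\varepsilon H(y)\},\quad\varepsilon>0.
$$
These processes take values in $[0,\infty]$. We use the predictable versions provided by Lemma A.1. The *singular set* $\Sigma$ consists of all $(\omega,t)\in\Omega\times(0,T]$ such that
$$
L_{t-}=0\qquad\text{or}\qquad\int_{(s,t)}\Gamma_\varepsilon\,dA=\infty\ \text{ for all }s<t\text{ and all }\varepsilon>0. \tag{3.1}
$$
By monotonicity, it suffices to consider $\varepsilon=1/m$ with $m\in\mathbb N$.

**Theorem 3.1.** *Under Assumptions 2.1, $\bar g\in L(A)$ and there is a predictable increasing process $K$ such that*
$$
-p^{-1}A^L=U^*(L_-)\bullet\mu+\bar g\bullet A+K. \tag{3.2}
$$

*(i) The set $\Sigma$ is predictable and $1_{\Sigma^c}\bullet K=0$.*

*(ii) If $(\hat\pi,\hat\kappa)$ is optimal, then $K=0$, $g(\hat\pi)=\bar g$ holds $P\otimes A$-a.e., and $\hat\kappa=(D/L)^{1/(1-p)}$ holds $P\otimes\mu^\circ$-a.e.*

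We say that *the Bellman equation holds* if $K=0$.

**Remark 3.2.** (i) Replacing $A$ by a dominating process multiplies $g$ and $H$ by the same density. Hence $K$ and $\Sigma$ do not depend on the choice of $A$.

(ii) In [13], $g$ is maximized over $\mathscr C\cap\mathscr C^0$, where $\mathscr C^0$ is the closure of $\mathscr C^{0,*}$. Under the hypotheses made there, this does not change the supremum. For $p<0$, $g$ equals $-\infty$ at the additional points. For $p>0$, condition (C3) of [13] says that each additional point $y$ satisfies $\lambda y\in\mathscr C$ for all $\lambda<1$ close to $1$, and $g(\lambda y)\ge\lambda g(y)$.

The next example shows that $K$ is needed even under no arbitrage. It satisfies every hypothesis of [13, Theorem 3.2] except the existence of an optimal strategy.

**Example 3.3.** Let $T=1$, $p=1/2$ and $\mu=0$. Let $N$ be a standard Poisson process in its own filtration, with first jump time $\vartheta$. Take a Borel function $\alpha:[0,1]\to[1,\infty)$ that is integrable on no nondegenerate interval, and set
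$$
R_t=N_t-\int_0^t\frac{2\,ds}{2+\alpha_s},\qquad \mathscr C_t=\{0,\ \alpha_t(2+\alpha_t)\},\qquad D_t=2-t\wedge\vartheta.
$$
Changing the intensity of $N$ to $2/(2+\alpha)$ gives an equivalent martingale measure.

A portfolio has the form $\alpha(2+\alpha)1_J$ for a predictable set $J$, and then $X^{1/2}=\mathcal E(\alpha1_J\bullet(N-t))$. This is a supermartingale and $D$ is decreasing, so $L\le D$.

Conversely, let $t<1$ and $0<\eta<1-t$. Choose a deterministic set $J\subseteq(t,t+\eta]$ on which $\alpha$ is bounded and such that $\int_J\alpha_s\,ds\ge1/\eta$. Under the measure with density $X_1^{1/2}$, the intensity of $N$ is $1+\alpha1_J$. Hence $L_t\ge D_t-\eta-e^{-1/\eta}$.

It follows that $L=D$. Then $g$ vanishes on $\mathscr C$, and $K_t=2(t\wedge\vartheta)$. Thus (1.1) fails throughout $(0,\vartheta\wedge1]$. Here $\Gamma_\varepsilon=\varepsilon L\alpha^2/2$, so $\Sigma=\Omega\times(0,1]$.

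The proof of Theorem 3.1 has two parts. We first obtain (3.2) from the drift of $V(\theta)$, which is computed as in [13, Lemma 3.4]. This shows that $X_-^p\bullet K$ is small along nearly optimal strategies. To remove the factor $X_-^p$, we restart with a better strategy whenever $X^p$ has halved, and we show that the restarts cannot accumulate outside $\Sigma$.

For a portfolio $\pi$ with $S=S(\pi)$, define $\Xi(\pi)$ by $\Xi_0(\pi)=0$ and
$$
d(LS^p)=S_-^p\,\big(dL+p\,d\Xi(\pi)\big). \tag{3.3}
$$
Itô's formula gives
$$
\Xi(\pi)=L_-\pi\bullet R+\big(\pi^\top c^{RL}+\tfrac{p-1}{2}L_-\pi^\top c\pi\big)\bullet A+\{w\,\phi(\pi^\top x)-L_-\pi^\top x\}*\mu^{R,L}. \tag{3.4}
$$
In particular, $\Delta\Xi(\pi)=L\phi(\pi^\top\Delta R)$, and $\Xi(1_J\pi)=1_J\bullet\Xi(\pi)$ for predictable sets $J$. Put $f(k)=U(k)-L_-k$. Whenever $V(\theta)$ is finite, (2.1) yields
$$
p^{-1}dV(\theta)=X_-^p\,\big(p^{-1}dL+d\Xi(\pi)+f(\kappa)\,d\mu\big). \tag{3.5}
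$$

**Lemma 3.4.** *If $\Xi(\pi)$ is special, then $g(\pi)\in L(A)$ and the drift of $\Xi(\pi)$ is $g(\pi)\bullet A$. If $\pi$ is bounded and $g(\pi)\in L(A)$, then $\Xi(\pi)$ is special. The same statements hold with $p/2$ in place of $p$ in (3.3) and $g^{p/2}$ in place of $g$.*

*Proof.* Let $\pi$ be bounded. In (3.4), we may replace $R$ by the special semimartingale $R-(x-h(x))*\mu^{R,L}$ if we also replace the last integrand by the integrand of (2.5). By the estimates in the proof of Lemma 2.3(i), the last term then has locally integrable variation exactly when $g(\pi)\in L(A)$. This proves both claims for bounded $\pi$.

For general $\pi$, apply this to $\pi1_{\{|\pi|\le k\}}$ and let $k\to\infty$. The argument for $p/2$ is identical. ∎

**Lemma 3.5.** *We have $\bar g\in L(A)$, and the process $K$ defined by (3.2) is increasing. If $V(\theta)$ is special, then*
$$
\Lambda(\theta):=K+(\bar g-g(\pi))\bullet A+(U^*(L_-)-f(\kappa))\bullet\mu \tag{3.6}
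$$
*is a sum of three finite increasing processes, and $p^{-1}V(\theta)+X_-^p\bullet\Lambda(\theta)$ is a local martingale. For $\theta\in\mathcal A^{fE}$ and stopping times $\sigma\le T$,*
$$
E\int_{(\sigma,T]}X_-^p\,d\Lambda(\theta)\le p^{-1}E[V_\sigma(\theta)-V_T(\theta)]. \tag{3.7}
$$

*Proof.* Lemma A.1 gives bounded portfolios $\pi^j$ with $0\le g(\pi^j)\uparrow\bar g$. Let $\theta=(\pi^j,\kappa)$, where $\kappa$ equals a rational constant $k>0$ on $[0,T)$.

If $p>0$, then $p^{-1}V(\theta)$ is a supermartingale. If $p<0$, then $g(\pi^j)\in L(A)$ by Lemma 2.3(i). Thus $V(\theta)$ is special, hence locally integrable, and $p^{-1}V(\theta)$ is a local supermartingale by Lemma 2.2. In both cases, (3.5) and Lemma 3.4 give
$$
p^{-1}a^L+g(\pi^j)+f(k)\,\frac{d\mu}{dA}\le0\qquad P\otimes A\text{-a.e.}
$$
Take the supremum over $j$ and $k$. Since $U^*(L_-)$ has bounded paths, the first assertion follows.

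The second assertion follows from (3.5) and Lemma 3.4. For (3.7), stop the local martingale along a localizing sequence, and use the supermartingale property of $p^{-1}V(\theta)$ and monotone convergence. ∎

For rational $s\in[0,T)$ and $m\in\mathbb N$, define the stopping time
$$
\tau_{s,m}=\inf\Big\{t\ge s:\int_{(s,t]}\Gamma_{1/m}\,dA>m\ \text{ or }\ L_t\notin[1/m,m]\Big\}\wedge T.
$$

**Lemma 3.6.** *The complement of $\Sigma$ in $\Omega\times(0,T]$ is the union of the stochastic intervals $(s,\tau_{s,m}]$. In particular, $\Sigma$ is predictable.*

*Proof.* If $s<t\le\tau_{s,m}$, then $L_{t-}\ge1/m$ and $\int_{(s,t)}\Gamma_{1/m}\,dA\le m$, so (3.1) fails.

Conversely, suppose that (3.1) fails at $t$. For a rational $s<t$ close to $t$ and for large $m$, we have $L\in[1/m,m]$ on $[s,t)$ and $\int_{(s,t)}\Gamma_{1/m}\,dA\le m$. Hence $t\le\tau_{s,m}$. ∎

*Proof of Theorem 3.1.* Lemma 3.5 gives (3.2). For an optimal strategy, the right-hand side of (3.7) vanishes. So do the three terms of (3.6), and this proves (ii).

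For (i), fix $s$ and $m$, and write $\tau=\tau_{s,m}$ and $\Gamma=\Gamma_{1/m}$. By Lemma 3.6, it suffices to show that $K_\tau=K_s$.

*Step 1: Restarting.* Let $\delta>0$ and $\sigma_0=s$. Given $\sigma_{n-1}$, Lemma 2.2 yields $\theta^n\in\mathcal A^{fE}$, equal to $\theta^0$ on $[0,\sigma_{n-1}]$, for which the right-hand side of (3.7) at $\sigma_{n-1}$ is at most $\delta2^{-n-1}e^{-|p|T}$. With $X^n=X(\theta^n)$, set
$$
\sigma_n=\inf\{t\ge\sigma_{n-1}:(X^n_t/X^n_{\sigma_{n-1}})^p\le1/2\}\wedge\tau.
$$
On $(\sigma_{n-1},\sigma_n]$ we have $(X_-^n)^p\ge e^{-|p|T}/2$.

Let $J=\bigcup_n(s,\sigma_n]$, and define $(\pi,\kappa)$ on $J$ to be $\theta^n$ on $(\sigma_{n-1},\sigma_n]$. Summing the estimates (3.7), we obtain
$$
E\Big[\int_JdK+\int_J(\bar g-g(\pi))\,dA+\int_J(U^*(L_-)-f(\kappa))\,d\mu\Big]\le\delta. \tag{3.8}
$$
We shall prove that $\Omega_0=\{\sigma_n<\tau\text{ for all }n\}$ is a null set. Then $J=(s,\tau]$, so $E[K_\tau-K_s]\le\delta$, and the claim follows because $\delta$ is arbitrary.

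Observe that $L_-\in[1/m,m]$ on $J$ and that
$$
U^*(L_-)-f(\kappa)\ge U^*(L_-)-U^*(L_-/2)+L_-\kappa/2.
$$
Thus (3.8) implies $\int_J\kappa\,d\mu<\infty$ a.s.

*Step 2: A limiting semimartingale.* The estimate in this step is of the type used by Karatzas and Kardaras [8] and by Černý and Ruf [2] to prove the integrability of local maximizers.

Let $J'$ be the predictable set of all $t\in J$ with $\int_{(s,t]}\Gamma\,dA\le m$. Then $\int_{J'}\Gamma\,dA\le m$, and $J'=J$ on $\Omega_0$. Almost everywhere on $J$,
$$
g(\pi)^+\le\Gamma,\qquad g(\pi)^-\le\bar g-g(\pi),\qquad H(\pi)\le m\,(\Gamma+g(\pi)^-).
$$
Together with (3.8), this gives $E\int_{J'}(|g(\pi)|+H(\pi))\,dA<\infty$. By Lemma 2.3(ii), the random variable
$$
\zeta=1_{J'}L_-\pi^\top c\pi\bullet A_T+1_{J'}\,w\,(\phi^2\wedge|\phi|)(\pi^\top x)*\mu^{R,L}_T
$$
is integrable.

Consider the portfolios $\tilde\pi^n=\pi1_{J'\cap[0,\sigma_n]}$ and the special semimartingales $\Xi^n=\Xi(\tilde\pi^n)$. Their drifts $g(\tilde\pi^n)\bullet A$ have variation at most $\int_{J'}|g(\pi)|\,dA$ and converge in variation. Separating the jumps with $|\phi|\le1$ from the others, we find
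$$
[\Xi^n]_T^{1/2}\le\big((m+L_\tau)\,\zeta\big)^{1/2}+\zeta.
$$
The right-hand side is integrable. Hence the local martingale parts $M^n$ satisfy $E[\sup_n[M^n]_T^{1/2}]<\infty$.

For $k\ge n$, the process $M^n$ is $M^k$ stopped at $\sigma_n$, so $[M^k-M^n]=[M^k]-[M^n]$. By dominated convergence, $(M^n)$ is a Cauchy sequence in $\mathcal H^1$. Consequently, there is a semimartingale $\Xi^\infty$ on $[0,T]$ that agrees with $\Xi^n$ on $[0,\sigma_n]$ for every $n$.

*Step 3: No accumulation.* Let $Z=\mathcal E\big(1_{(s,\tau]}L_-^{-1}\bullet(L+p\,\Xi^\infty)\big)$. By (3.3),
$$
L\,S(\tilde\pi^n)^p=L_sZ\qquad\text{on }[s,\sigma_n].
$$
On $\Omega_0$, the times $\sigma_n$ increase strictly to some $\sigma_\infty\le\tau$, and $Z>0$ on $[0,\sigma_\infty)$. A stochastic exponential can reach zero only by a jump [7, I.4.61]. Therefore $Z_{\sigma_\infty-}>0$ on $\Omega_0$.

On the other hand, the definition of the $\sigma_n$ gives
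$$
S(\tilde\pi^n)^p_{\sigma_n}\le2^{-n}\exp\Big(|p|\int_J\kappa\,d\mu\Big)\longrightarrow0\qquad\text{on }\Omega_0,
$$
so that $Z_{\sigma_\infty-}=0$ there. Hence $P(\Omega_0)=0$. ∎

For later use, we record the jumps of $K$.

**Lemma 3.7.** *For a predictable time $\tau>0$, we have on $\{\tau\le T\}$*
$$
\Delta K_\tau=p^{-1}L_{\tau-}-\operatorname*{ess\,sup}_\pi\,p^{-1}E\big[L_\tau(1+\pi_\tau^\top\Delta R_\tau)^p\,\big|\,\mathcal F_{\tau-}\big], \tag{3.9}
$$
*where $\pi$ ranges over the bounded portfolios.*

*Proof.* We have $\Delta A^L_\tau=E[L_\tau\mid\mathcal F_{\tau-}]-L_{\tau-}$. At atoms of $A$, the diffusion coefficients vanish and $b=\int h\,dF$. Moreover, $F_\tau\Delta A_\tau$ is the conditional law of $\Delta(R,L)_\tau$ away from the origin. Hence
$$
g_\tau(\pi_\tau)\Delta A_\tau=E[L_\tau\phi(\pi_\tau^\top\Delta R_\tau)\mid\mathcal F_{\tau-}].
$$
Now use (3.2) and Lemma A.1. ∎

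## 4. Sharpness of the singular set

We now fix $R$, $\mathscr C$, $\mu$ and $p$, and vary the weight. Objects belonging to a weight $D'$ carry a prime.

### 4.1. The general case

**Theorem 4.1.** *Let $B$ be a bounded predictable increasing process with $1_{\Sigma^c}\bullet B=0$, and let $\delta>0$. There is a stopping time $\rho$ with $P(\rho<\infty)\le\delta$ such that, for $\beta_t=\exp(-pB_{t\wedge\rho})$ and $D'=\beta D$,*
$$
L'=\beta L,\qquad\Sigma'=\Sigma,\qquad K'=\beta\bullet K-p^{-1}L_-\bullet\beta. \tag{4.1}
$$

For continuous $B$, the last identity reads $dK'=\beta\,dK+L'_-\,dB$ up to time $\rho$. So the additional drift can be prescribed on $\Sigma\cap\{L_->0\}$, outside an event of small probability. In economic terms, $D'$ describes a tax on consumption that grows with $B$ until $\rho$. Although $\rho$ is rarely finite, the future growth of this tax costs the agent nothing.

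Let $\mathcal W$ be the set of weights for which the value is finite and $L_->0$. We give it the topology of the distance $\|\sup_t|\log(D_t/D'_t)|\,\|_{L^\infty}$, which may be infinite.

**Corollary 4.2.** *For all $D$ outside a nowhere dense subset of $\mathcal W$, the Bellman equation holds if and only if $\Sigma$ is evanescent. More precisely, the set $\mathcal O$ of weights for which $K$ jumps with positive probability is open in $\mathcal W$, and its closure contains every $D\in\mathcal W$ for which $\Sigma$ is not evanescent.*

The exceptional set cannot be omitted. In the market of Example 3.3, the weight $D\equiv1$ gives $L\equiv1$ and $K=0$, although $\Sigma=\Omega\times(0,1]$.

The counterexample in [4, Theorem 3.1] alters the terminal value on an event where an optimal density vanishes. We adapt this idea, with a sequence of nearly optimal strategies in place of the optimal density. The main task is to construct that sequence from (3.1).

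**Lemma 4.3.** *Let $t<T$ and $\bar\theta\in\mathcal A^{fE}$. Let $\tau$ be a predictable time with values in $(t,T]\cup\{\infty\}$ whose graph lies in $\Sigma$. There are stopping times $\tau_n$ with $t\le\tau_n\le T$ and $\tau_n<\tau$, and strategies $\theta^n$ equal to $\bar\theta$ on $[0,t]$, such that $V_{\tau_n}(\theta^n)$ is integrable and*
$$
1_{\{\tau_n<T\}}L_{\tau_n}X_{\tau_n}(\theta^n)^p\to0\quad\text{in probability}, \tag{4.2}
$$
$$
\liminf_n\,p^{-1}E[V_{\tau_n}(\theta^n)]\ge p^{-1}E[V_T(\bar\theta)]. \tag{4.3}
$$

*Proof.* Put $\Theta=\operatorname{Var}(A^L)+\Lambda(\theta^0)$, and note that $\bar g\,dA\le d\Lambda(\theta^0)$. Let
$$
\Omega_1=\{\tau\le T,\ L_{\tau-}>0\},\qquad\Omega_2=\{\tau\le T,\ L_{\tau-}=0\}.
$$
It suffices to consider large $n$.

*Step 1: Construction.* Take a sequence announcing $\tau$, truncate it to $[t,T]$, and pass to a subsequence $(\sigma_n)$ such that
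$$
P(\tau\le T,\ \Theta_{\tau-}-\Theta_{\sigma_n}\ge n^{-2})\to0,\qquad P(\Omega_2\cap\{L_{\sigma_n}\ge1/n\})\to0.
$$
Define
$$
\zeta_n=\tau\wedge\inf\{s>\sigma_n:\Theta_s-\Theta_{\sigma_n}\ge n^{-2}\},\qquad
\lambda_n=\inf\{s\ge\sigma_n:L_s<1/n\}\wedge T.
$$
The time $\zeta_n>\sigma_n$ is predictable. Let $(\zeta_{n,j})_j$ announce it, and put $\alpha_{n,j}=(\zeta_{n,j}\vee\sigma_n)\wedge\lambda_n$. Then $\alpha_{n,j}<\tau$, and
$$
L_-\ge1/n\ \text{ on }(\sigma_n,\alpha_{n,j}],\qquad\int_{(\sigma_n,\alpha_{n,j}]}L_-^{-1}\,d\Theta\le1/n. \tag{4.4}
$$

Let $(\pi^{n,j})_j$ be the sequence from Lemma A.1 for $\varepsilon=n^{-2}$. Both $g(\pi^{n,j})$ and $H(\pi^{n,j})$ belong to $L(A)$, by Theorem 3.1 and Lemma 2.3(i).

The event $\Omega_1\cap\{\zeta_n=\tau\le\lambda_n\}$ has probability tending to $P(\Omega_1)$. On this event, the intervals $(\sigma_n,\alpha_{n,j}]$ increase to $(\sigma_n,\tau)$. By (3.1) and monotone convergence, the integrals of $(g+n^{-2}H)(\pi^{n,j})$ over these intervals tend to infinity with $j$. Since $g\le\bar g\in L(A)$ and $L$ has bounded paths, so do the integrals of $L_-^{-1}H(\pi^{n,j})$.

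We can therefore choose $j=j(n)$ such that, with
$$
\alpha_n=\alpha_{n,j},\qquad\pi^n=\pi^{n,j}1_{(\sigma_n,\alpha_n]},\qquad Y^n=1_{(\sigma_n,\alpha_n]}L_-^{-1}H(\pi^n)\bullet A,
$$
we have $P(\Omega_1\cap\{Y^n_T<n\})\to0$. By construction,
$$
-n^{-2}H(\pi^n)\le g(\pi^n)\le\bar g. \tag{4.5}
$$

Let $\theta^n$ equal $\bar\theta$ on $[0,\sigma_n]$ and $(\pi^n,1)$ afterwards. Then $V(\theta^n)$ is special by Lemma 3.4, so
$$
M^n=p^{-1}V(\theta^n)+X_-(\theta^n)^p\bullet\Lambda(\theta^n)
$$
is a local martingale. Choose a stopping time $T_n\in[\sigma_n,T]$ with $P(T_n<T)\le1/n$ such that $M^n_{\cdot\wedge T_n}-M^n_{\cdot\wedge\sigma_n}$ is a martingale. Finally, set
$$
\tau_n=\alpha_n\wedge T_n\wedge\inf\{s:Y^n_s\ge n\}.
$$
Then $P(\Omega_1\cap\{Y^n_{\tau_n}<n\})\to0$.

*Step 2: Proof of (4.2).* Let $W^n=L\,S(\pi^n)^{p/2}$. By Lemmas 3.4 and 2.3(i), its drift on $(\sigma_n,\alpha_n]$ is $W^n_-\,dQ$, where $Q_{\sigma_n}=0$ and
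$$
dQ=L_-^{-1}\big(dA^L+\tfrac p2g(\pi^n)\,dA\big)-dY^n\le(1+|p|)L_-^{-1}\,d\Theta-\tfrac12\,dY^n.
$$
The inequality follows from (4.5) for $n\ge1+|p|$. By (4.4),
$$
Q\le1-Y^n/2,\qquad\Delta Q\le1-\Delta Y^n/2.
$$
On this interval, the predictable projection of $W^n$ is $W^n_-(1+\Delta Q)$. It is nonnegative, so $\Delta Q\ge-1$. Hence $\Delta Y^n\le4$, and
$$
Y^n_{\tau_n}\le n+4. \tag{4.6}
$$

The drift of $W^ne^{-Q}$ is $\sum W^n_-e^{-Q}(1+\Delta Q-e^{\Delta Q})$, which is decreasing. Thus $W^ne^{-Q}$ is a nonnegative supermartingale on $[\sigma_n,\alpha_n]$, and
$$
E\big[W^n_{\tau_n}\exp(Y^n_{\tau_n}/2)\big]\le e\,E[L_{\sigma_n}].
$$
The right-hand side is bounded in $n$, so $W^n_{\tau_n}\to0$ in probability on $\Omega_1$. There $L_{\tau_n}\to L_{\tau-}>0$, and hence $S(\pi^n)^p_{\tau_n}\to0$ in probability. Since
$$
X_{\tau_n}(\theta^n)^p\le e^{|p|T}\,S(\pi^n)^p_{\tau_n}\,\sup_sX_s(\bar\theta)^p,
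$$
we obtain (4.2) on $\Omega_1$.

On $\Omega_2$, we have $L_{\sigma_n}\to0$, and $\tau_n=\sigma_n$ outside events whose probability tends to zero. On $\{\tau=\infty\}$, we have $\tau_n=T$ for large $n$. This proves (4.2).

*Step 3: Proof of (4.3).* Write $V$, $X$ and $\Lambda$ for the processes belonging to $\theta^n$, and put
$$
\tilde\Lambda=1_{(\sigma_n,\tau_n]}L_-^{-1}\bullet\Lambda,\qquad I=1_{(\sigma_n,\tau_n]}X_-^p\bullet\Lambda.
$$
After $\sigma_n$ we have $d\Lambda=d\Lambda(\theta^0)-g(\pi^n)\,dA$. Thus (4.4)–(4.6) give
$$
\tilde\Lambda_T\le\delta_n:=\frac1n+\frac{n+4}{n^2}.
$$
Moreover, $dI\le V_-\,d\tilde\Lambda$ because $LX^p\le V$. On $[\sigma_n,\tau_n]$, the nonnegative process $(\delta_n-\tilde\Lambda)V+I/2$ therefore has drift
$$
-p(\delta_n-\tilde\Lambda)\,dI-V_-\,d\tilde\Lambda+\tfrac12\,dI\le\big(|p|\delta_n-\tfrac12\big)\,dI.
$$
For large $n$ it is a supermartingale, and so $E[I_T]\le2\delta_nE[V_{\sigma_n}(\bar\theta)]\to0$. By the choice of $T_n$, the variable $V_{\tau_n}$ is integrable and
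$$
p^{-1}E[V_{\tau_n}]=p^{-1}E[V_{\sigma_n}(\bar\theta)]-E[I_T]\ge p^{-1}E[V_T(\bar\theta)]-E[I_T].
$$
This proves (4.3). ∎

Next we concentrate the utility earned after $\tau$ on an event of small probability.

**Lemma 4.4.** *Let $t$ and $\tau$ be as in Lemma 4.3, and let $\delta>0$. There are $\theta\in\mathcal A^{fE}$, equal to $\theta^0$ on $[0,t]$, and a stopping time $\rho$ such that $P(\rho<\infty)\le\delta$ and*
$$
p^{-1}E[V_t(\theta)-V_T(\theta)]\le\delta,\qquad
E\Big[1_{\{\tau\le\rho\wedge T\}}\int_{[\tau,T]}D_s(\kappa_sX_s)^p\,\mu^\circ(ds)\Big]\le\delta. \tag{4.7}
$$

*Proof.* By Lemma 2.2, there is $\bar\theta\in\mathcal A^{fE}$, equal to $\theta^0$ on $[0,t]$, that satisfies the first inequality with $\delta/2$. Apply Lemma 4.3, and then modify $\theta^n$ after $\tau_n$ by Lemma 2.2 with $\eta=1/n$. By (4.3), $\theta^n$ satisfies the first inequality for large $n$.

The variables $\xi_n=L_{\tau_n}X_{\tau_n}(\theta^n)^p\le V_{\tau_n}(\theta^n)$ have expectations bounded by some $k>0$. This follows from the supermartingale property if $p>0$, and from (4.3) if $p<0$. Let $\rho_n=\tau_n$ on $\{\xi_n>k/\delta\}$ and $\rho_n=\infty$ elsewhere. Then $P(\rho_n<\infty)\le\delta$.

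Since $\tau_n<\tau$, the event $\{\tau\le\rho_n\wedge T\}$ is contained in $\{\tau_n<T,\ \xi_n\le k/\delta\}\in\mathcal F_{\tau_n}$. The second expectation in (4.7), for $\theta^n$ and $\rho_n$, is therefore at most
$$
E\big[\xi_n1_{\{\tau_n<T,\ \xi_n\le k/\delta\}}\big]+1/n.
$$
This tends to zero by (4.2) and bounded convergence. ∎

*Proof of Theorem 4.1.* For rational $t\in[0,T)$ and $n\in\mathbb N$, consider the predictable time
$$
\tau^{t,n}=\inf\{s\in(t,T]:B_s-B_t\ge1/n\}>t.
$$
Its graph lies in $\Sigma$. Indeed, by Lemma 3.6, if $u\in(0,T]$ is outside $\Sigma$, then $B$ is constant on $[s,u]$ for some $s<u$.

Choose $\delta_{t,n}\in(0,1/n]$ with $\sum_{t,n}\delta_{t,n}\le\delta$. Let $\theta^{t,n}$ and $\rho^{t,n}$ be given by Lemma 4.4 for $\tau^{t,n}$ and $\delta_{t,n}$, and set $\rho=\inf_{t,n}\rho^{t,n}$. Then $P(\rho<\infty)\le\delta$, and (4.7) remains true with $\rho$ in place of $\rho^{t,n}$. Since $\beta$ is bounded, $D'=\beta D$ is a weight with finite value.

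The process $p^{-1}\beta$ is decreasing. Hence $p^{-1}G_t'(\theta)\le p^{-1}\beta_tG_t(\theta)$ for all $\theta$, and so $p^{-1}L'_t\le p^{-1}\beta_tL_t$.

For the converse, fix a rational $t$ and let $n\to\infty$. The difference $G_t(\theta^{t,n})-L_t$ has a constant sign. It therefore tends to zero in $L^1$, by (2.3) and the first part of (4.7). For $s\ge t$, the difference $|\beta_s-\beta_t|$ is uniformly bounded, and it is $O(1/n)$ unless $\tau^{t,n}\le s\wedge\rho$. The second part of (4.7) now gives
$$
E\big|G'_t(\theta^{t,n})-\beta_tG_t(\theta^{t,n})\big|\to0.
$$
Thus $G'_t(\theta^{t,n})\to\beta_tL_t$ in $L^1$, and $L'_t=\beta_tL_t$ by (2.2). Right-continuity and the terminal condition yield $L'=\beta L$.

Since $\beta$ is predictable and of finite variation, $d(\beta Z)=\beta\,dZ+Z_-\,d\beta$ for every semimartingale $Z$. Applying this to $L$ and to $LS(\pi)^p$ gives
$$
A^{L'}=\beta\bullet A^L+L_-\bullet\beta,\qquad\Xi'(\pi)=\beta\bullet\Xi(\pi).
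$$
The second identity also holds for the exponent $p/2$.

Use a common process $A$ for both problems. By Lemmas 3.4 and 2.3(i), we have $g'(\pi)=\beta g(\pi)$ and $H'(\pi)=\beta H(\pi)$ for every bounded portfolio such that $g(\pi)$ or $g'(\pi)$ is in $L(A)$. Lemma A.1 then shows that $\bar g'=\beta\bar g$ and $\Gamma'_\varepsilon=\beta\Gamma_\varepsilon$. Hence $\Sigma'=\Sigma$. Finally, $U'^*(L'_-)=\beta U^*(L_-)$ holds $\mu$-a.e., and the formula for $K'$ follows from (3.2). ∎

*Proof of Corollary 4.2.* Let $D\in\mathcal O$. Then $P(\tau\le T,\ \Delta K_\tau>0)>0$ for some predictable time $\tau$. If $e^{-\eta}D\le D'\le e^\eta D$, then $e^{-\eta}L\le L'\le e^\eta L$ by (2.2). Each of the two terms on the right of (3.9) thus changes by a factor in $[e^{-\eta},e^\eta]$. For small $\eta$, their difference stays positive with positive probability. So $\mathcal O$ is open.

Suppose that $D\in\mathcal W$ and that $\Sigma$ is not evanescent. The predictable section theorem gives a predictable time $\tau$ with graph in $\Sigma$ and $P(\tau\le T)>0$. Apply Theorem 4.1 with $B=\eta1_{[\tau,T]}$ and $\delta<P(\tau\le T)$. The resulting weight $D'\in\mathcal W$ is within distance $|p|\eta$ of $D$, and
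$$
\Delta K'_\tau\ge p^{-1}(1-e^{-p\eta})L_{\tau-}>0\qquad\text{on }\{\tau\le T,\ \rho=\infty\}.
$$
Hence $D\in\overline{\mathcal O}$.

In view of Theorem 3.1, the equivalence can fail only on $\overline{\mathcal O}\setminus\mathcal O$. This is the boundary of an open set and hence nowhere dense. ∎

**Remark 4.5.** Let $p<0$, and suppose that the terminal wealths $X_T(\theta)$, $\theta\in\mathcal A$, are bounded in probability. Then $\Sigma$ is evanescent, so Example 3.3 has no arbitrage-free counterpart for $p<0$. Indeed, let $\tau$ be a predictable time with graph in $\Sigma$. The strategies in the proof of Lemma 4.4 satisfy $E[D_TX_T(\theta^n)^p\mid\mathcal F_{\tau_n}]\le\xi_n+1/n$. By (4.2), $X_T(\theta^n)\to\infty$ in probability on $\{\tau\le T\}$, so this event is null.

### 4.2. Continuous prices

For continuous returns, the opportunity process drops out of the integral test. Let $\Sigma_0$ be the set of $(\omega,t)\in\Omega\times(0,T]$ such that
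$$
\int_{(s,t)}\ \sup_{y\in\mathscr C}\Big\{y^\top b-\frac\gamma2\,y^\top cy\Big\}\,dA=\infty\qquad\text{for all }s<t\text{ and all }\gamma<1-p.
$$
The integrand is the best mean–variance rate of an agent whose risk aversion $\gamma$ is smaller than the given one.

**Corollary 4.6.** *Let $R$ be continuous. Then $\Sigma=\Sigma_0$ for every $D\in\mathcal W$. If $\Sigma_0$ is evanescent, the Bellman equation holds for all $D\in\mathcal W$. Otherwise, it fails on an open dense subset of $\mathcal W$.*

*Proof.* Here $\mathscr D=\mathscr C$ and
$$
g(y)+\varepsilon H(y)=L_-\Big\{y^\top b-\tfrac12\big(1-p-\tfrac{\varepsilon p^2}{4}\big)y^\top cy\Big\}+y^\top c^{RL}.
$$
For every $\eta>0$, we have $|y^\top c^{RL}|\le\eta L_-y^\top cy+c^L/(4\eta L_-)$. On a left neighborhood of each $t$, the process $L_-$ is bounded and bounded away from zero, and $c^L$ is $A$-integrable. The two integral tests therefore agree. The remaining claims follow from Theorem 3.1 and Corollary 4.2. ∎

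**Example 4.7.** Let $p\in(0,1)$ and $R_t=(W_t,t)$, where $W$ is a Brownian motion. For a continuous function $\chi\ge0$ with $\chi(0)=0$, take
$$
\mathscr C=\big\{\big(y,\ \tfrac{1-p}{2}y^2-\chi(y)\big):y\in\mathbb R\big\},\qquad\mu=0.
$$
Every $X^p$ is a supermartingale, so all bounded weights belong to $\mathcal W$. The set $\Sigma_0$ is empty if $\liminf_{|y|\to\infty}\chi(y)/y^2>0$, and it equals $\Omega\times(0,T]$ otherwise. We recover the growth condition of [4, Theorem 2.2].

## 5. Constraint sets for which the equation always holds

We finally ask when the shape of the constraints alone guarantees the Bellman equation. For a Borel set $C\subseteq\mathbb R^d$ containing the origin, consider the following radial condition.

**(R)** There is $r\ge2$ such that, for every $y\in C$ with $|y|>r$, we have $\lambda y\in C$ for some $\lambda\in[1/r,1/2]$.

**Theorem 5.1.** *Fix $p\in(-\infty,0)\cup(0,1)$. The Bellman equation holds in every model with $\mathscr C\equiv C$, finite value and $L_->0$ if and only if $C$ satisfies (R). More precisely:*

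*(i) Under Assumptions 2.1, if all the sets $\mathscr C_t(\omega)$ satisfy (R) with a common $r$, then $\Sigma=\{L_-=0\}$ on $\Omega\times(0,T]$.*

*(ii) If $C$ violates (R), there is a model with $\mathscr C\equiv C$ and $\mu=0$ in which $D$ and $L$ are bounded and bounded away from zero, but $K\ne0$. If $p\in(0,1)$, the model has an equivalent martingale measure for $R$. If $d=1$, the price $\mathcal E(R)$ is strictly positive.*

**Remark 5.2.** Condition (R) holds for bounded sets, for sets that are star-shaped about the origin, and for $\mathbb Z$. It is stable under finite unions. In particular, for $p\in(0,1)$ and measurable convex constraints, a finite value alone implies the Bellman equation.

Condition (R) fails for $\{0\}\cup\{n!:n\in\mathbb N\}$. It also fails for $\mathbb Z^2$, as the points $(n,1)$ show. For $d\ge2$, the model in (ii) has jumps unbounded in both directions. We make no claim about the necessity of (R) in these dimensions if all prices are required to be positive.

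*Proof of Theorem 5.1.* (i) Let $\varepsilon=\varepsilon_0\wedge(2/|p|)$. We work on $\{\bar g<\infty\}$, where $g$ is finite on $\mathscr D$. Let $y\in\mathscr D$.

If $|y|>r$, choose $\lambda$ as in (R). Then $\lambda y\in\mathscr C\cap\mathscr C^{0,*}$, and Lemma 2.3(ii) gives
$$
g(y)+\varepsilon H(y)\le g(\lambda y)/\lambda\le r\bar g.
$$
If $|y|\le r$, Lemma 2.3(i) gives
$$
g(y)+\varepsilon H(y)\le(1+\varepsilon p/2)\,g(y)+\varepsilon e_r\le2\bar g+\varepsilon e_r.
$$
Hence $\Gamma_\varepsilon\le r\bar g+\varepsilon e_r\in L(A)$. This proves (i), and Theorem 3.1 then gives the sufficiency of (R).

(ii) *Step 1: Wide gaps.* We claim that for each $\eta>0$ there are arbitrarily large $y\in C$ such that $\lambda y\notin C$ for all $\lambda\in(\eta,1-\eta)$.

Given $r$, take $y'\in C$ with $|y'|>r$ and $\lambda y'\notin C$ for all $\lambda\in[1/r,1/2]$. Let $\lambda_*=\inf\{\lambda\in[1/2,1]:\lambda y'\in C\}$. Choose $\lambda'\in[\lambda_*,1]$ with $y=\lambda'y'\in C$ and $\lambda_*/\lambda'\ge1-1/r$. Then $|y|>r/2$, and $\lambda y\notin C$ for $\lambda\in(2/r,1-1/r)$. The claim follows by taking $r$ large.

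*Step 2: The model.* Let $\gamma_n=2^{-n-1}$ for $n\ge1$, and define $a,z_n>-1$ by
$$
(1+a)^p=\tfrac12,\qquad\tfrac12(1-\gamma_n)+\gamma_n(1+z_n)^p=1.
$$
Let $I_n\supset[0,1]$ be the open interval on which $1+\lambda a$ and $1+\lambda z_n$ are positive. On $I_n$, put
$$
m_n(\lambda)=(1-\gamma_n)(1+\lambda a)^p+\gamma_n(1+\lambda z_n)^p.
$$
The function $p^{-1}m_n$ is concave and $m_n(0)=m_n(1)=1$. So there is $\eta_n>0$ such that
$$
p^{-1}m_n(\lambda)\le p^{-1}\exp(p2^{-n})\qquad\text{for }\lambda\in I_n\setminus(\eta_n,1-\eta_n). \tag{5.1}
$$
By Step 1, choose $y_n\in C$ with $|y_n|\ge2^n(|a|+|z_n|)$ and $\lambda y_n\notin C$ for $\lambda\in(\eta_n,1-\eta_n)$.

Let $\nu$ take values in $\{1,2,\dots,\infty\}$, with $P(\nu=n\mid\nu\ge n)=\gamma_n$. Then $P(\nu=\infty)>0$. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^d$, and let $Z_n$ be its projection onto $y_n^\perp$. Fix times $0=t_0<t_1<\cdots\uparrow T$, and let $R$ be the sum of the jumps
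$$
\Delta R_{t_n}=\frac{a\,y_n}{|y_n|^2}\,1_{\{\nu>n\}}+\Big(\frac{z_ny_n}{|y_n|^2}+Z_n\Big)1_{\{\nu=n\}}.
$$
Its variation is at most $1+|Z|$. Use the augmented filtration of $R$. Set $D_t=1$ for $t<T$ and
$$
D_T=1_{\{\nu<\infty\}}+2^{-p}\,1_{\{\nu=\infty\}}.
$$

*Step 3: Bounds on $L$.* Let $\pi$ be a portfolio and $S=S(\pi)$. The event $\{\nu\ge n\}$ is an atom of $\mathcal F_{t_n-}$, so $\pi_{t_n}$ is constant on it. Positivity of wealth forces this constant to be $\lambda_ny_n$ with $\lambda_n\in I_n$, because $Z_n$ has full support in $y_n^\perp$. The constraint excludes $\lambda_n\in(\eta_n,1-\eta_n)$. Successive conditioning and (5.1) give
$$
p^{-1}E\big[(S_{t_n}/S_{t_k})^p\,\big|\,\nu>k\big]\le p^{-1}e^p,\qquad0\le k<n. \tag{5.2}
$$
On $\{\nu\le n\}$ we have $S_{t_n}=S_T$. On $\{\nu>n\}$, $S_{t_n}$ is a constant, and these constants converge to the strictly positive value of $S_T$ on $\{\nu=\infty\}$. Splitting the expectation accordingly and letting $n\to\infty$ shows that (5.2) also holds with $T$ in place of $t_n$.

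Together with a comparison with $\pi=0$, this shows that the value is finite and that $(2e)^{-|p|}\le L\le(2e)^{|p|}$.

*Step 4: Failure of the equation.* For $k<n$, hold $y_i$ at time $t_i$ for $k<i\le n$, and hold nothing at other times. Then $E[S_T^p\mid\nu>k]=1$, while $S_T^p=2^{k-n}$ on $\{\nu=\infty\}$. Hence $E[D_TS_T^p\mid\nu>k]\to1$ as $n\to\infty$, and $p^{-1}L_{t_k}\ge p^{-1}$ on $\{\nu>k\}$.

Since $\Delta R_T=0$ and $\mathcal F_{T-}=\mathcal F_T$, Lemma 3.7 yields
$$
\Delta K_T=p^{-1}(L_{T-}-D_T)\ge p^{-1}(1-2^{-p})>0\qquad\text{on }\{\nu=\infty\}.
$$

If $p\in(0,1)$, then $-1<a<0$ and $z_n\ge2^n-1$. The numbers $\gamma_n^*=|a|/(|a|+z_n)\in(0,1)$ are therefore summable. Replacing $\gamma_n$ by $\gamma_n^*$ gives an equivalent measure under which $R$ is a martingale. If $d=1$, then $Z_n=0$ and $|\Delta R|\le1/2$, so $\mathcal E(R)>0$. ∎

## Appendix: A measurable maximizing sequence

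In the next lemma, $\Gamma_0=\bar g$, and $g+\varepsilon H$ is read as $g$ when $\varepsilon=0$.

**Lemma A.1.** *Let $\varepsilon\ge0$. There are predictable $\mathscr D$-valued processes $\pi^j$ with $|\pi^j|\le j$, $g(\pi^j)\ge-j$ and*
$$
0\le(g+\varepsilon H)(\pi^j)\uparrow\Gamma_\varepsilon\qquad P\otimes A\text{-a.e.}
$$
*In particular, $\Gamma_\varepsilon$ has a predictable version.*

*Proof.* Since $F$ is a predictable kernel, the graph of $\mathscr D$ and the function $g+\varepsilon H$ on it are $\mathcal P\otimes\mathcal B(\mathbb R^d)$-measurable. The measure $P\otimes A$ is $\sigma$-finite on $\mathcal P$.

We use the measurable projection and selection theorems [1, Theorems III.22 and III.23]. They state that the projection of a set in $\mathcal P\otimes\mathcal B(\mathbb R^d)$ belongs to the completion of $\mathcal P$, and that the set has a selector on its projection which is measurable for that completion.

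Enumerate the positive rationals as $(a_i)$. Select from $\{y\in\mathscr D:(g+\varepsilon H)(y)>a_i\}$, and extend the selector by zero. After a change on a null set, we obtain a predictable $\mathscr D$-valued process $y^i$ with $(g+\varepsilon H)(y^i)>a_i$ a.e. on $\{\Gamma_\varepsilon>a_i\}$.

Let $\pi^j$ be the first maximizer of $g+\varepsilon H$ among $0$ and those $y^i$, $i\le j$, that satisfy $|y^i|\le j$ and $g(y^i)\ge-j$. At each $(\omega,t)$, this finite set increases with $j$ and eventually contains every $y^i$. The claim follows. ∎
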